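# SPARSE RECOVERY VIA BOOTSTRAPPING: A SHORT PROOF OF THE JOBS ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

JOBS estimates a sparse vector by solving one row-sparse program on $K$ bootstrap samples and averaging the columns of the minimizer. Its error bound rests on a recovery theorem for block-sparse signals, whose known proofs decompose the tail of the error into sparse pieces.

We prove the bound with no such decomposition. We select $2s$ rows, half according to the error and half according to an auxiliary matrix, and use restricted isometry on those rows alone. The only result we import is Hoeffding's inequality.

The proof gives the original probability, with constants no larger than the original ones. It covers both the constrained and the penalized program, and it needs only $\delta<1/\sqrt2$ in place of $\delta<\sqrt2-1$. The same bound follows for Bagging.

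## 1 INTRODUCTION

Compressed sensing asks for a nearly $s$-sparse vector $x^\star\in\mathbb R^n$, given $A\in\mathbb R^{m\times n}$ and noisy measurements $y=Ax^\star+z$. JOBS (Liu et al., 2018) resamples the measurements and couples the resulting problems through a row-sparsity norm. The main theorem of *Sparse Recovery via Bootstrapping: Collaborative or Independent?* (Anonymous, Theorems 4 and 5; henceforth "the source") bounds its error with high probability. The probabilistic part is one application of Hoeffding's inequality. The difficulty lies in the deterministic part, for which the source relies on Theorem 2 of Eldar & Mishali (2009).

There are two established ways to prove such a theorem. The first sorts the tail of the error, cuts it into groups of size $s$, and compares each group with its predecessor (Candès, 2008; Eldar & Mishali, 2009). It remains the textbook method (Bandeira et al., 2026).

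The second writes the tail as a convex combination of sparse vectors, which are constructed by induction (Cai & Zhang, 2014; Xu & Xu, 2013). Together with a tuned quadratic identity, it reaches the sharp threshold $\delta_{2s}<1/\sqrt2$ (Cai & Zhang, 2014). That threshold has since been extended to blocks (Chen & Li, 2016) and to penalized programs (Wang et al., 2021; Zhang, 2026). The last of these papers still uses the convex decomposition.

However, once the tail is tested against the head $U$ of the error, it is paired with only one matrix, $G=U-\Phi^T\Phi U$, where $\Phi$ is the sensing operator. We therefore keep the tail whole and select the $s$ largest rows of $G$ outside the head. A one-line estimate shows that no other rows matter, and a linear inequality finishes the proof. Our contribution is this argument, not the threshold. Table 1 compares the three routes.

| | Sorted groups (Candès) | Convex decomposition (Cai & Zhang) | This paper |
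|---|---|---|---|
| Tail of the error | cut into about $n/s$ groups | averaged from sparse vectors | kept whole |
| Supporting step | comparison of consecutive groups | inductive polytope lemma | one line, (7) |
| Isometry used on | a family of supports | a family of supports | one support |
| Closing step | sum of cross terms | quadratic identity and inequality | linear inequality |
| Threshold | $\sqrt2-1$ | $1/\sqrt2$ | $1/\sqrt2$ |

Table 1: Proofs of the deterministic recovery bound.

The ingredients have precedents. Inequality (7) is the dual form of the polytope lemma, and is close to an inner-product estimate of Cai & Zhang (2013). We prove it by the usual threshold device for a sum of $s$ largest terms (see Ogryczak & Tamir, 2003). Candès & Tao (2005) already isolate the large off-support entries of a dual vector. The operator form (3) of restricted isometry and the cone inequality (8) are standard (Foucart & Rauhut, 2013).

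**NOTATIONS:** The data $A,x^\star,z$ are deterministic, and $1\le s\le n$. The vector $e$ is $x^\star$ with its $s$ largest-magnitude entries set to zero. The bootstrap samples $\mathcal I_1,\dots,\mathcal I_K$ have $L$ indices each, all independent and uniform on $\{1,\dots,m\}$. The operation $[\mathcal I]$ extracts the rows listed in $\mathcal I$. For $X=(x_1,\dots,x_K)\in\mathbb R^{n\times K}$, put

$$\Phi X=(A[\mathcal I_1]x_1,\dots,A[\mathcal I_K]x_K).$$

This is the block-diagonal operator $A^J$ of the source, and $\Phi^T$ is its adjoint. Let $Y$ and $Z$ have columns $y[\mathcal I_j]$ and $z[\mathcal I_j]$, and let $X^\star=(x^\star,\dots,x^\star)$. Then $Y=\Phi X^\star+Z$.

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The sum of the Euclidean norms of the rows of $X$ is $\|X\|_{1,2}$. The matrix $X_S$ is $X$ with the rows outside $S$ set to zero.

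**The method under study:** JOBS has a penalized and a constrained form:

$$\min_X\ \lambda\|X\|_{1,2}+\tfrac12\|\Phi X-Y\|^2, \tag{1}$$

$$\min_X\ \|X\|_{1,2}\quad\text{subject to}\quad\|\Phi X-Y\|\le\varepsilon. \tag{2}$$

The estimate $x^J$ is the average of the columns of a minimizer $\widehat X$. The source displays (1), while the recovery theorem it uses concerns (2). Its statements leave the tuning implicit, but some tuning is necessary, since a large $\lambda$ or $\varepsilon$ gives $\widehat X=0$. We treat both forms. A **JOBS solution at level $\varepsilon$** comes from any minimizer of (2) or, when $\varepsilon>0$, from any minimizer of (1) with $\lambda=\varepsilon/\sqrt s$.

## 2 THEORETICAL RESULTS

### 2.1 Block Restricted Isometry Property (BRIP) on One Support

**Definition 1 (BRIP)** *The constant $\delta_{2s|\mathcal B}$ is the least $\delta\ge0$ such that $\big|\|\Phi X\|^2-\|X\|^2\big|\le\delta\|X\|^2$ for every $X$ with at most $2s$ nonzero rows.*

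Suppose $\delta_{2s|\mathcal B}\le\delta$ and $|S|\le2s$. On matrices supported on $S$, the map $U\mapsto(U-\Phi^T\Phi U)_S$ is self-adjoint with quadratic form $\|U\|^2-\|\Phi U\|^2$. Its eigenvalues therefore lie in $[-\delta,\delta]$, so

$$\|(U-\Phi^T\Phi U)_S\|\le\delta\|U\|\qquad\text{whenever } U=U_S. \tag{3}$$

The following proposition is the core of the paper. Its proof, in Appendix A, uses (3) once.

**Proposition 2 (One-support estimate)** *Let $\delta_{2s|\mathcal B}\le\delta<1/\sqrt2$. Let $T$ index $s$ rows of largest norm of $H\in\mathbb R^{n\times K}$, and put $U=H_T$. If $\gamma,\rho\ge0$ satisfy*

$$\langle\Phi U,\Phi H\rangle\le\gamma\|U\|,\qquad \|H_{T^c}\|_{1,2}\le\|H_T\|_{1,2}+\sqrt s\,\rho,$$

*then $\|H\|\le(\sqrt2\,\gamma+\rho)/(1-\sqrt2\,\delta)$.*

### 2.2 Noisy Recovery for JOBS

Our constants are

$$\mathcal D_0(\delta)=\frac{2}{1-\sqrt2\,\delta},\qquad \mathcal D_1(\delta)=\frac{4\sqrt{1+\delta}}{1-\sqrt2\,\delta}.$$

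The source uses those of Candès (2008):

$$\mathcal C_0(\delta)=\frac{2\,(1+(\sqrt2-1)\delta)}{1-(1+\sqrt2)\delta},\qquad \mathcal C_1(\delta)=\frac{4\sqrt{1+\delta}}{1-(1+\sqrt2)\delta}.$$

Comparing numerators and denominators gives $\mathcal D_0\le\mathcal C_0$ and $\mathcal D_1\le\mathcal C_1$ for $0\le\delta<\sqrt2-1$.

We first bound the error for a fixed draw of the samples, and then account for the randomness. The proofs are in Appendix B. When $z=0$, the exponentials below are read as $0$.

**Proposition 3 (JOBS: fixed samples)** *If $\delta_{2s|\mathcal B}\le\delta<1/\sqrt2$ and $\|Z\|\le\varepsilon$, then every JOBS solution at level $\varepsilon$ satisfies*

$$\|x^J-x^\star\|_2\le\mathcal D_0(\delta)\,s^{-1/2}\|e\|_1+\mathcal D_1(\delta)\,\varepsilon/\sqrt K .$$

For the remaining results, fix $0\le\delta<1/\sqrt2$ and $\tau>0$, and write

$$\eta=\sqrt{L/m}\,\|z\|_2+\tau .$$

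Let $x^J$ be a JOBS solution at either the realized noise level $\varepsilon=\|Z\|$ or the nonrandom level $\varepsilon=\sqrt K\eta$. The first choice does not depend on $\tau$.

**Theorem 4 (JOBS: sparse signals)** *If $x^\star$ is $s$-sparse, then*

$$\mathbb P\Big\{\delta_{2s|\mathcal B}\le\delta\ \text{ and }\ \|x^J-x^\star\|_2>\mathcal D_1(\delta)\,\eta\Big\}\le\exp\frac{-2K\tau^4}{L\|z\|_\infty^4}. \tag{4}$$

**Theorem 5 (JOBS: arbitrary signals)** *For every $x^\star\in\mathbb R^n$,*

$$\mathbb P\Big\{\delta_{2s|\mathcal B}\le\delta\ \text{ and }\ \|x^J-x^\star\|_2>\mathcal D_0(\delta)\,s^{-1/2}\|e\|_1+\mathcal D_1(\delta)\,\eta\Big\}\le\exp\frac{-2K\tau^4}{L\|z\|_\infty^4}. \tag{5}$$

The source takes $\delta_{2s|\mathcal B}\le\delta_{L,K}<\sqrt2-1$ as a standing hypothesis. Under that hypothesis, setting $\delta=\delta_{L,K}$, taking complements and using $\mathcal D_i\le\mathcal C_i$ gives its Theorems 4 and 5. We write the hypothesis inside the probability because it depends on the random samples. It cannot instead be read as conditioning, as Appendix D shows.

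### 2.3 Noisy Recovery for Bagging

Bagging solves the $K=1$ program on each sample $\mathcal I_j$, at level $\|z[\mathcal I_j]\|_2$, and returns the average $x^B$. Let $\delta_{2s}$ denote the ordinary restricted isometry constant, which is Definition 1 with $K=1$.

**Theorem 6 (Bagging: arbitrary signals)** *Inequality (5) holds with $x^B$ in place of $x^J$ and $\max_j\delta_{2s}(A[\mathcal I_j])$ in place of $\delta_{2s|\mathcal B}$.*

The proof is in Appendix C.

**Comparing the two bounds:** The source's Bagging bounds (its Theorems 6 and 7) have a denominator of at least $L^2\|z\|_\infty^4$ in the exponent. Theorem 6 lowers it to $L\|z\|_\infty^4$, the value for JOBS. These worst-case bounds therefore do not separate the two methods. This does not affect the source's empirical comparisons.

### 2.4 The Role of the Parameters $(L,K)$

The factor $L$ can in fact be removed from the exponent. This refinement, also proved in Appendix C, is not needed for the main theorem.

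**Proposition 7 (A tail free of $L$)** *Theorems 4–6 also hold with right-hand side $\exp(-2K\tau^2/\|z\|_\infty^2)$.*

This improves (5) when $\tau^2<L\|z\|_\infty^2$. For all other $\tau$ we always have $\|Z\|\le\sqrt K\eta$, so the probabilities in question are zero. Thus $L$ enters the guarantee only through the isometry condition and the term $\sqrt{L/m}\,\|z\|_2$.

## 3 CONCLUSION

The JOBS error bound follows from restricted isometry on one set of at most $2s$ rows and one scalar tail inequality. In summary: (i) the tail of the error is never decomposed; (ii) the constrained and penalized programs share one proof; (iii) the constants are no worse than the original ones, and the range of $\delta$ is larger; (iv) Bagging obeys the same bound.

## REFERENCES

Anonymous. Sparse recovery via bootstrapping: Collaborative or independent? Manuscript under double-blind review.

A. S. Bandeira, A. Singer, and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

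T. T. Cai and A. Zhang. Compressed sensing and affine rank minimization under restricted isometry. *IEEE Trans. Signal Processing*, 61, 2013.

T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Information Theory*, 60, 2014. arXiv:1306.1154.

E. J. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346:589–592, 2008.

E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Information Theory*, 51:4203–4215, 2005.

W. Chen and Y. Li. The high order block RIP condition for signal recovery. arXiv:1610.06294, 2016.

Y. C. Eldar and M. Mishali. Robust recovery of signals from a structured union of subspaces. *IEEE Trans. Information Theory*, 55:5302–5316, 2009.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

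W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58:13–30, 1963.

L. Liu, S. Chin, and T. D. Tran. JOBS: Joint-sparse optimization from bootstrap samples. arXiv:1810.03743, 2018.

W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 85, 2003.

M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Institute of Statistical Mathematics*, 10, 1958.

W. Wang, F. Zhang, and J. Wang. Low-rank matrix recovery via regularized nuclear norm minimization. *Applied and Computational Harmonic Analysis*, 54, 2021.

G. Xu and Z. Xu. On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals. arXiv:1305.6021, 2013.

R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

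## APPENDIX

Appendices A and B contain the whole proof of the main theorem.

### A Proof of Proposition 2

Put $a=\|U\|$, $b=a+\rho$ and $r=\sqrt{a^2+b^2}$. We may assume $a>0$, since otherwise $H=0$. Let $h_i$ be the norm of row $i$ of $H$. The choice of $T$, the second hypothesis and $\|H_T\|_{1,2}\le\sqrt s\,a$ give

$$h_i\le\frac b{\sqrt s}\quad(i\notin T),\qquad\sum_{i\notin T}h_i\le\sqrt s\,b. \tag{6}$$

Hence $\sum_{i\notin T}h_i^2\le b^2$, and so $\|H\|\le r$.

Let $G=U-\Phi^T\Phi U$, with row norms $g_i$. Let $R$ index the $s$ largest $g_i$ with $i\notin T$, and let $t$ be the smallest of these. (If $|T^c|<s$, take $R=T^c$ and $t=0$.) Then $g_i-t$ is nonnegative on $R$ and nonpositive on the rest of $T^c$. By (6),

$$\sum_{i\notin T}g_ih_i\ \le\ t\sum_{i\notin T}h_i+\sum_{i\in R}(g_i-t)h_i\ \le\ \frac b{\sqrt s}\Big(st+\sum_{i\in R}(g_i-t)\Big)=\frac b{\sqrt s}\sum_{i\in R}g_i\ \le\ b\|G_R\|. \tag{7}$$

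Now use the first hypothesis, then (7), Cauchy–Schwarz, and (3) with $S=T\cup R$:

$$a^2-\gamma a\ \le\ \langle G,H\rangle\ \le\ a\|G_T\|+b\|G_R\|\ \le\ r\,\|G_{T\cup R}\|\ \le\ \delta ar .$$

Thus $a\le\gamma+\delta r$. Since $r$ is the length of $(a,a)+(0,\rho)$,

$$r\le\sqrt2\,a+\rho\le\sqrt2\,\gamma+\rho+\sqrt2\,\delta r .$$

Solving for $r$ proves the claim. ∎

### B Proofs of Proposition 3 and Theorems 4 and 5

**Proposition 3.** Put $H=\widehat X-X^\star$, and define $T$ and $U$ as in Proposition 2. Note that $\|\Phi U\|\le\sqrt{1+\delta}\,\|U\|$. Both programs give

$$\|\widehat X\|_{1,2}\le\|X^\star\|_{1,2}+\tfrac12\sqrt s\,\varepsilon,\qquad \langle\Phi U,\Phi\widehat X-Y\rangle\le\sqrt{1+\delta}\;\varepsilon\|U\| .$$

- For (2), $X^\star$ is feasible, so $\|\widehat X\|_{1,2}\le\|X^\star\|_{1,2}$. The second inequality is Cauchy–Schwarz.
- For (1), comparing objective values gives $\lambda\|\widehat X\|_{1,2}\le\lambda\|X^\star\|_{1,2}+\varepsilon^2/2$, which is the first inequality. By first-order optimality, each row of $\Phi^T(\Phi\widehat X-Y)$ has norm at most $\lambda$. The inner product is therefore at most $\lambda\|U\|_{1,2}\le\lambda\sqrt s\,\|U\|=\varepsilon\|U\|$.

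Since $\Phi H=(\Phi\widehat X-Y)+Z$ and $\|Z\|\le\varepsilon$, the first hypothesis of Proposition 2 holds with $\gamma=2\sqrt{1+\delta}\,\varepsilon$.

Let $S$ index the $s$ largest-magnitude entries of $x^\star$, and put $\sigma=\|X^\star_{S^c}\|_{1,2}=\sqrt K\|e\|_1$. The choice of $T$, followed by the triangle inequality on $S$ and on $S^c$, gives

$$\|H_{T^c}\|_{1,2}-\|H_T\|_{1,2}\ \le\ \|H_{S^c}\|_{1,2}-\|H_S\|_{1,2}\ \le\ \|\widehat X\|_{1,2}-\|X^\star\|_{1,2}+2\sigma . \tag{8}$$

So the second hypothesis holds with $\rho=2\sigma/\sqrt s+\varepsilon/2$. As $2\sqrt2+\frac12<4$, Proposition 2 yields

$$\|H\|\le\mathcal D_0(\delta)\,\sigma/\sqrt s+\mathcal D_1(\delta)\,\varepsilon .$$

Finally, $x^J-x^\star$ is the average of the columns of $H$, so its norm is at most $\|H\|/\sqrt K$. ∎

**Theorems 4 and 5.** Hoeffding's inequality (Hoeffding, 1963, Theorem 2) says that a sum of $N$ independent variables with values in $[0,c]$ exceeds its mean by $u>0$ or more with probability at most $\exp(-2u^2/(Nc^2))$.

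The quantity $\|Z\|^2$ is such a sum, with $N=KL$, $c=\|z\|_\infty^2$ and mean $KL\|z\|_2^2/m$. Since $K\eta^2$ exceeds this mean by at least $K\tau^2$,

$$\mathbb P\{\|Z\|>\sqrt K\eta\}\le\exp\frac{-2K\tau^4}{L\|z\|_\infty^4}. \tag{9}$$

Outside this event, both choices of level satisfy $\|Z\|\le\varepsilon\le\sqrt K\eta$, so Proposition 3 rules out the event in (5). This proves Theorem 5. Theorem 4 is the case $e=0$. ∎

### C Proofs of Theorem 6 and Proposition 7

**Theorem 6.** Suppose $\max_j\delta_{2s}(A[\mathcal I_j])\le\delta$. Apply Proposition 3 with $K=1$ to each sample and average:

$$\|x^B-x^\star\|_2\le\mathcal D_0(\delta)\,s^{-1/2}\|e\|_1+\mathcal D_1(\delta)\,\frac1K\sum_{j=1}^K\|z[\mathcal I_j]\|_2 .$$

By Cauchy–Schwarz, the last average is at most $\|Z\|/\sqrt K$. Now apply (9). ∎

**Proposition 7.** It suffices to replace (9). We use Chernoff's method in the square-root form that Okamoto (1958) gave for binomial variables.

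Assume $z\ne0$. The variable $W=\|Z\|^2/\|z\|_\infty^2$ is a sum of independent variables $\xi\in[0,1]$. Put $\mu=\sqrt{\mathbb EW}$ and $\nu=\mu+\sqrt K\tau/\|z\|_\infty$. The event in (9) is then $\{W>\nu^2\}$.

For $q>1$, convexity gives $\mathbb E\,q^\xi\le1+(q-1)\mathbb E\xi\le\exp((q-1)\mathbb E\xi)$. Markov's inequality with $q=\nu^2/\mu^2$ yields

$$\mathbb P\{W>\nu^2\}\le\exp\big(\nu^2-\mu^2-2\nu^2\ln(\nu/\mu)\big).$$

With $v=1-\mu/\nu$, we have $\nu^2-\mu^2=\nu^2(2v-v^2)$ and $\ln(\nu/\mu)\ge v+v^2/2$. The exponent is therefore at most $-2\nu^2v^2=-2K\tau^2/\|z\|_\infty^2$. ∎

### D The Bound Fails under Conditioning on BRIP

Take $n=L=2$, $s=1$, $m=200$, $\delta=0$ and $\tau=0.1$. Let the first two rows of $A$ form the identity matrix, and let the other rows be zero. Put $x^\star=(1,0)^T$ and $z=-Ax^\star$.

The event $\delta_{2s|\mathcal B}=0$ has positive probability, since it occurs when every sample consists of rows 1 and 2. But $y=0$, so $x^J=0$ and the error always equals $1$, whereas $\mathcal C_1(0)\,\eta=0.8$. The conditional probability of success is therefore $0$ for every $K$.
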